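# Mixing on Exchangeable Targets: A Three-Halves Law for Rounds in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler commits several coordinates per round, drawing each independently from its exact conditional marginal. Wu (2026) showed on two exchangeable binary targets that a random schedule needs only $\Theta(\log\log n)$ rounds when error is measured on the output law, against $\Theta((\log n)^2)$ when error is averaged over schedules. We determine how much of this gain holds for all exchangeable laws on $\{0,1\}^n$. At output KL $\varepsilon$ and for large $n$, the worst-case expected length of an optimal schedule mixture is of order $e^{-\varepsilon}(1+\varepsilon^{-1/2})(\ln n)^{3/2}$, with absolute constants. The lower bound comes from a Riesz product in the number of ones. The matching sampler does not depend on the target. A second target forces $\Omega_\varepsilon((\log n/\log\log n)^{3/2})$ expected rounds on every causal randomized policy. Both hard targets have full support, and both lower bounds also hold in total variation.

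## 1 Introduction

Masked diffusion models save sequential calls by filling many positions at once. The positions of one round are drawn independently, so even exact marginals produce a biased output. The size of the bias depends on the schedule, that is, on which positions share a round.

**Two criteria.** Let $q_U$ be the output law of a schedule $U$ on a target $p$, and draw $U$ from a law $\mu$. The *schedule-averaged* divergence is $H(\mu)=\mathbb E_\mu\mathrm{KL}(p\|q_U)$. The *output-law* divergence is $F(\mu)=\mathrm{KL}(p\|\mathbb E_\mu q_U)\le H(\mu)$.

Wu (2026) separates the two on the balanced slice and on the Beta$(1,1)$–Bernoulli law. At a fixed tolerance, both targets need $\Theta((\log n)^2)$ rounds under $H$ and $\Theta(\log\log n)$ under $F$. Both analyses begin with exchangeability: after a uniform relabelling of the coordinates, only the number of ones can have the wrong law. This reduction is available for every exchangeable target. We ask what it guarantees in general.

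**A cosine example.** The following heuristic predicts the answer. Let $Y$ be the number of ones minus the number of zeros, and let $p\propto1+a\cos(\lambda Y)$. The marginals barely register this ripple until about $\lambda^{-2}$ coordinates remain. A sampler that then commits a fraction $\eta$ of the remainder per round reproduces the ripple with relative error of order $\eta$. This adds about $a^2\eta^2$ to $F$, and about $a^2\eta$ to $H$.

There is room for order $\log n$ ripples at separated frequencies, and each takes order $1/\eta$ rounds. Keeping $\eta^2\log n$ bounded therefore takes order $(\log n)^{3/2}$ rounds.

**The answer on exchangeable targets.** Let $\mathcal E_n$ be the set of exchangeable laws on $\{0,1\}^n$. Let $L_F(p,\varepsilon)$ be the least expected length of a mixture with $F\le\varepsilon$. For $n\ge n_0(\varepsilon)$ we prove

$$\sup_{p\in\mathcal E_n}L_F(p,\varepsilon)\asymp e^{-\varepsilon}\big(1+\varepsilon^{-1/2}\big)(\ln n)^{3/2}$$

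(Corollary 4). Letting the policy react to sampled values does not change the exponent $3/2$ (Theorem 5). So the double-logarithmic rate does not follow from symmetry, although mixing still improves the worst case by a factor of order $\sqrt{\log n}$.

*Table 1. Order of the least number of rounds at a fixed tolerance.*

| design, criterion, cost | Wu's two exchangeable targets | worst target in $\mathcal E_n$ |
|---|---|---|
| mixture, $H$, mean | $(\log n)^2$ | $(\log n)^2$ |
| relabelled profile, $F$, length | $\log\log n$ | $(\log n)^{3/2}$ |
| mixture, $F$, mean | $\log\log n$ | $(\log n)^{3/2}$ |
| causal policy, $F$, $\mathbb E\tau$ | $\log\log n$ | between $(\log n/\log\log n)^{3/2}$ and $(\log n)^{3/2}$ |

**Related work.** To our knowledge, the best earlier lower bound under $F$ for an exchangeable binary target is Wu's $\Omega(\log\log n)$. The schedule analyses of Chen et al. (2026), Lavenant and Zanella (2025) and Dmitriev et al. (2026) pass through $H$ or a path divergence, so they cannot give $o((\log n)^2)$ on this class. Wen et al. (2026) prove lower bounds for deterministic adaptive rules, and Li et al. (2026) show that randomization can evade bounds for such rules. The linear lower bound of Feng et al. (2025) concerns a target that is not exchangeable.

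Several ingredients are borrowed.

- The model, the dilution step and the use of Cauchy–Schwarz over rounds come from Wu (2026). Geometric schedules are standard; see Wainwright (2026).
- Distinguishing Riesz products by a lacunary sum is classical (Zygmund, 1959; Peyrière, 1975). Tracking an exact conditional expectation along a discretized run is the method of Talay and Tubaro (1990).
- Conditioning a frozen drift on the current state goes back to Gyöngy (1986). Mou et al. (2022) used it to prove second-order KL bounds for smooth diffusions; see also Han (2026). We use it to correct the comparison law, with no regularity assumption on the target.

## 2 Model

**One round.** A round selects a set of unrevealed coordinates. It draws them independently from their conditional marginals under $p$, given the values committed in earlier rounds. Draws are final. After a history of probability zero the draws are fair bits.

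**Schedules, mixtures and policies.** A *schedule* $U$ is an ordered partition of $[n]$ into $|U|$ blocks, and its *profile* lists the block sizes. A *mixture* $\mu$ draws a schedule before any value, and has output law $Q_\mu=\mathbb E_\mu q_U$. A *relabelled profile* is the uniform mixture of all schedules with that profile.

A *causal policy* chooses each block from an independent seed and the committed history. It executes $\tau$ rounds and has output law $Q$. We assume $\tau<\infty$ almost surely, since otherwise $\mathbb E\tau=\infty$.

**Costs.** $L_H(p,\varepsilon)$ and $L_F(p,\varepsilon)$ are the infima of $\mathbb E_\mu|U|$ under $H\le\varepsilon$ and $F\le\varepsilon$. $L_F^{\mathrm{ad}}(p,\varepsilon)$ is the infimum of $\mathbb E\tau$ under $\mathrm{KL}(p\|Q)\le\varepsilon$. Thus $L_F^{\mathrm{ad}}\le L_F\le L_H$. Divergences are in nats, $\mathrm{kl}$ is the binary divergence, and $c,C$ are positive absolute constants that may change between lines.

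**Spins.** For the lower bounds, encode bits as spins $\pm1$ with total $Y$. For $f>0$ let $p_f(x)\propto f(Y)$; this law is exchangeable and has full support. Let $\Sigma_M=\epsilon_1+\dots+\epsilon_M$ be a sum of independent fair signs. If $M$ coordinates are unrevealed and the revealed spins sum to $s$, each unrevealed spin has conditional mean

$$\beta_M(s)=\frac{\mathbb E[\epsilon_1f(s+\Sigma_M)]}{\mathbb Ef(s+\Sigma_M)}=\frac1M\,\frac{\mathbb E[\Sigma_Mf(s+\Sigma_M)]}{\mathbb Ef(s+\Sigma_M)}.\tag{1}$$

We expose a run one draw at a time. Given the seed and the earlier draws, the end of the current round is known. The next spin has mean equal to the *frozen bias* $\bar\beta$, the value of (1) at the start of that round.

**Lemma 1 (standard tools).** Let $\mathsf A(p,Q)=\sum_x\sqrt{p(x)Q(x)}$.

- (a) $\mathsf A\ge e^{-\mathrm{KL}(p\|Q)/2}$ and $\mathsf A\ge1-\mathrm{TV}(p,Q)$.
- (b) $\mathsf A^2\le\mathbb E_pe^{-W}\,\mathbb E_Qe^{W}$ for every function $W$.
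- (c) If $Q\ge wQ'$ pointwise, then $\mathrm{KL}(p\|Q)\le\mathrm{KL}(p\|Q')+\ln(1/w)$.

*Proof.* Part (a) follows from Jensen's inequality and $\sqrt{pQ}\ge\min(p,Q)$. Part (b) is Cauchy–Schwarz, and (c) is monotonicity of the logarithm. ∎

We also use Doob's maximal inequality and two bounds for a martingale $N=\sum_ie_i$.

- *Azuma–Hoeffding.* If $e_i$ lies in a predictable interval of length $2\alpha_i$ and $\sum\alpha_i^2\le V$, then $\mathbb Ee^{\theta N}\le e^{\theta^2V/2}$. Also, some partial sum exceeds $x$ in modulus with probability at most $2e^{-x^2/(2V)}$.
- *Burkholder–Rosenthal* (Burkholder, 1973). For $k\ge2$, $\mathbb E|N|^k\le C_k\,\mathbb E\big(\sum_i\mathbb E[e_i^2\mid\text{past}]\big)^{k/2}+C_k\sum_i\mathbb E|e_i|^k$.

## 3 Schedule mixtures: a hard target and a matching profile

**Theorem 2 (Riesz product).** There is an absolute constant $a\in(0,1)$ with the following property. Let $n\ge2$, $\Lambda=\ln(n+1)$ and

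$$f(s)=\prod_{j=1}^{\lceil\log_4\sqrt n\rceil}\big(1+a\cos(s/4^j)\big).$$

Every mixture $\mu$ with $R=\mathbb E_\mu|U|$ satisfies, for all $\theta>0$,

$$\mathsf A(p_f,Q_\mu)^2\le e^{C\theta^2\Lambda+C\theta}\Big(1+\frac{c\,\theta\Lambda^2}{R+\Lambda}\Big)^{-1}.$$

Taking $\theta=\Lambda^{-1/2}$ shows that $o((\log n)^{3/2})$ expected rounds force total variation $1-o(1)$.

**Why mixing cannot cancel the error.** The test statistic is the score $\partial_a\ln f(Y)$. It fluctuates on the scale $\sqrt\Lambda$ under the target and under every schedule. A frozen bias shifts it downward, to leading order by a sum of squares, so all schedules err in the same direction. With $R$ rounds the shift is at least of order $\Lambda^2/(R+\Lambda)$, up to an additive constant (Appendix A).

**Theorem 3 (one profile for all targets).** Let $n\ge2$ and let $1/\eta\ge64$ be an integer. There is a profile with at most $C\eta^{-1}\ln n$ blocks whose relabelling satisfies, for every $p\in\mathcal E_n$,

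$$F\le C\eta^2\ln n+C\eta\ln^2(1/\eta),\qquad H\le C\eta\ln n.$$

**Why the output error is of second order.** The bound on $H$ compares the sampler with the target's own path law. For $F$ we may use any path law with the correct final count. We build one that follows the frozen marginal, with a correction that keeps the law of the count exact after every draw. The correction is the conditional mean of the marginal's error given the current count. Exchangeability makes this mean smaller than the error itself by a factor $\sqrt\eta$. Counts that are close to their extremes are handled separately, and give the term $\eta\ln^2(1/\eta)$ (Appendix B).

**Corollary 4 (the worst case).** Let $g(\varepsilon)=e^{-\varepsilon}(1+\varepsilon^{-1/2})$. For every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$,

$$c\,g(\varepsilon)(\ln n)^{3/2}\le\sup_{p\in\mathcal E_n}L_F(p,\varepsilon)\le C\,g(\varepsilon)(\ln n)^{3/2}.$$

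Moreover, $\sup_{p\in\mathcal E_n}L_H(p,\varepsilon)=\Theta_\varepsilon((\log n)^2)$.

*Proof.* Put $\varepsilon_1=\min(\varepsilon,1)$. In Theorem 2 take $\theta$ to be a small constant times $\sqrt{\varepsilon_1/\Lambda}$, so that $C\theta^2\Lambda+C\theta\le\varepsilon_1$ for large $n$. By Lemma 1(a), $F\le\varepsilon$ implies

$$R+\Lambda\ge\frac{c\sqrt{\varepsilon_1}\,\Lambda^{3/2}}{e^{\varepsilon+\varepsilon_1}-1}\ge c'g(\varepsilon)\Lambda^{3/2}.$$

For the upper bound, Theorem 3 with $\eta\asymp\sqrt{\varepsilon_1/\ln n}$ gives $F\le\varepsilon_1$ in $C(\ln n)^{3/2}/\sqrt{\varepsilon_1}$ rounds, once $n$ is large. Run this profile with probability $e^{\varepsilon_1-\varepsilon}$, and the one-round schedule otherwise. Lemma 1(c) gives $F\le\varepsilon$.

For $L_H$, take $\eta\asymp\varepsilon/\ln n$ in Theorem 3. The matching lower bound is Wu's result that $L_H=\Theta_\varepsilon((\log n)^2)$ on Beta$(1,1)$–Bernoulli (Wu, 2026, §4.1). ∎

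## 4 Beyond predrawn schedules: causal policies

The squares in the proof of Theorem 2 vanish at some states. An adaptive policy could place its long rounds at those states, so that proof does not cover it. A second target removes this freedom.

**Theorem 5 (Gaussian combs).** For all large $n$ there are a full-support $p\in\mathcal E_n$ and an integer $J\asymp\ln n/\ln\ln n$ such that every causal policy satisfies

$$\mathbb E\tau\ge c\,\mathsf A(p,Q)^6J^{3/2}-J.$$

In particular, $L_F^{\mathrm{ad}}(p,\varepsilon)\ge c\,e^{-3\varepsilon}(\ln n/\ln\ln n)^{3/2}$ for $n\ge n_0(\varepsilon)$.

**Every round overshoots.** The target is a product of $J$ periodic combs of narrow Gaussian peaks, at widely separated scales. Each comb is resolved during its own window of the run. In that window the bias pulls linearly toward the nearest peak.

Freezing a linear pull adds variance, by an amount that does not depend on the position. A window cut into $r$ pieces thus gains relative variance at least $1/r$, however the cuts are chosen. The total gain is at least $J^2/(\tau+J)$, against fluctuations of order $\sqrt J$ (Appendix C).

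## 5 Scope, limits and what the law shows

The results concern exact marginals and final, independent draws within each round. The constants are impractical, especially in Theorem 5. For mixtures the order is sharp in $n$ and in the fixed tolerance $\varepsilon$. For causal policies a factor $(\log\log n)^{3/2}$ remains between the bounds, and we do not know whether adaptivity can gain it. The hard targets depend on $n$, and we prove no lower bound for Bernoulli mixtures with a fixed prior.

## AI Disclosure

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

## Guide to the appendices

The three appendices are independent, and notation introduced in each is local to it.

| Statement | Proof | Key step |
|---|---|---|
| Theorem 2 | Appendix A | the score drifts by a sum of squares, (A.3) |
| Theorem 3 | Appendix B | the frozen error is small given the count, (B.6) |
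| Theorem 5 | Appendix C | each window gains variance, (C.7) |

## Appendix A. Proof of Theorem 2

Write $\lambda_j=4^{-j}$. Steps 1 and 2 let $a$ be complex. Constants do not depend on $a$ until it is fixed in Step 4.

*Step 1 (moment ratios).* For $M\ge1$ and $0\le k\le\min(M,2)$ put $h_k=\mathbb E[\epsilon_1\cdots\epsilon_kf(s+\Sigma_M)]$ and $r_k=h_k/h_0$, so that $\beta=r_1$. We show that for some absolute $a_0>0$ and all $|a|\le a_0$,

$$h_0\ne0,\qquad|r_k|\le C|a|M^{-k/2}\quad(k=1,2).\tag{A.1}$$

Let $\pi^k_M(y)=\mathbb E[\epsilon_1\cdots\epsilon_k;\Sigma_M=y]$. Then

$$\pi^{k+1}_{M+1}(y)=\tfrac12\big(\pi^k_M(y-1)-\pi^k_M(y+1)\big),\qquad\sum_y|\pi^k_M(y)|e^{|y|/\sqrt M}\le CM^{-k/2}\quad(k\le3).$$

The second bound is Cauchy–Schwarz, because $\mathbb E[\epsilon_1\cdots\epsilon_k\mid\Sigma_M]$ is an average of $\binom Mk$ orthonormal functions.

Factor $f=f_{\rm c}f_{\rm f}$, where $f_{\rm c}$ collects the factors with $\lambda_j\sqrt M\le1$. For $|a|\le1/3$ we have $|f_{\rm c}'/f_{\rm c}|\le2|a|/\sqrt M$ on the real line. So $\Gamma(y)=f_{\rm c}(s+y)/f_{\rm c}(s)$ satisfies

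$$|\Gamma(y)-1|+\sqrt M\,|\Gamma(y+1)-\Gamma(y-1)|\le C|a|e^{|y|/\sqrt M}.$$

Let $j_0$ be the last index in $f_{\rm f}$, and expand $f_{\rm f}(y)-1=\sum_\omega c_\omega e^{i\omega y}$. The terms whose largest constituent frequency is $\lambda_j$ have $\frac23\lambda_j\le|\omega|\le\frac43\lambda_j$. Their coefficients have total modulus at most $|a|(4/3)^{j_0-j}$. Hence $\Phi(y)=\sum_\omega c_\omega e^{i\omega y}/(i\sin\omega)$ satisfies

$$f_{\rm f}(y)-1=\tfrac12\big(\Phi(y+1)-\Phi(y-1)\big),\qquad|\Phi|\le C|a|/\lambda_{j_0}\le C|a|\sqrt M.$$

If $f_{\rm f}$ has no factors, take $\Phi=0$. Now

$$\frac{h_k}{f_{\rm c}(s)}=\sum_y\pi^k_M(y)\Gamma(y)+\sum_y\pi^k_M(y)\Gamma(y)\big(f_{\rm f}(s+y)-1\big).$$

The first sum is $\mathbf 1_{k=0}+O(|a|M^{-k/2})$. Summation by parts bounds the second by $C\|\Phi\|_\infty M^{-(k+1)/2}\le C|a|M^{-k/2}$. This proves (A.1). Shrink $a_0$ so that also $|\beta|\le1/2$.

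*Step 2 (one reveal).* For a function $g_M(s)$, define $\mathcal Lg$ and $\nabla g$ by $g_{M-1}(s\pm1)=g_M(s)+\mathcal Lg\pm\nabla g$. Revealing a spin $\pm1$ replaces $h_0$ by $h_0\pm h_1$ and $h_1$ by $h_1\pm h_2$. So, for $M\ge2$,

$$\beta_{M-1}(s\pm1)-\beta_M(s)=\pm\frac{r_2-r_1^2}{1\pm r_1}.$$

By (A.1), $|\nabla\beta|\le C|a|/M$ and $|\mathcal L\beta|\le C|a|^2M^{-3/2}$. Taylor's formula gives the same two bounds for $\operatorname{artanh}\beta$.

Put $u_M(s)=\partial_a\ln h_0$, with $h_0=f(s)$ at $M=0$, and put $v=\partial_a\operatorname{artanh}\beta$. Differentiating $\ln(1\pm\beta)$ gives

$$u_{M-1}(s+\xi)-u_M(s)=v_M(s)\big(\xi-\beta_M(s)\big),\qquad\xi=\pm1.$$

Both $\nabla\beta$ and $\nabla\operatorname{artanh}\beta$ vanish at $a=0$. Their common $a$-derivative there is

$$\psi_M(s)=\partial_ar_2\big|_{a=0}=-\sum_j\alpha_j\cos\lambda_js,\qquad\alpha_j=\sin^2\lambda_j\cos^{M-2}\lambda_j,\qquad\sum_j\alpha_j\le C/M.$$

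The functions $\beta$ and $\operatorname{artanh}\beta$ are analytic in $a$. For real $0<a\le a_0/2$, Cauchy's estimates therefore give

$$\begin{aligned}|\beta|&\le CaM^{-1/2},&\nabla\beta&=a\psi+O(a^2/M),&|\mathcal L\beta|&\le Ca^2M^{-3/2},\\|v|&\le CM^{-1/2},&\nabla v&=\psi+O(a/M),&|\mathcal Lv|&\le CaM^{-3/2}.\end{aligned}\tag{A.2}$$

*Step 3 (the drift of the score).* Fix a schedule, and index its run by the number $M$ of unrevealed coordinates. From now on $\beta_M,v_M,\psi_M$ are evaluated at the current state. Let $\xi_M$ be the spin drawn at $M$, and let $n_M<M$ be the number of later draws in its round. The bias $\bar\beta_M$ was frozen at an index at least $M$, so $|\bar\beta_M|\le CaM^{-1/2}$.

Let $W=u_0(Y)-u_n(0)$, a function of the output, and let $Z_M=(\beta_M-\bar\beta_M)v_M$. Since $Z$ vanishes at the start of each round,

$$W=\sum_Mv_M(\xi_M-\bar\beta_M)-\sum_MZ_M,\qquad\sum_MZ_M=\sum_{M:\,n_M\ge1}n_M(Z_{M-1}-Z_M).$$

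Inside a round,

$$Z_{M-1}-Z_M=\Delta\beta\,\Delta v+v\,\Delta\beta+(\beta-\bar\beta)\Delta v,\qquad\text{where }\Delta g=\mathcal Lg+\xi_M\nabla g.$$

By (A.2), this increment is $O(aM^{-3/2})$. Also, $\Delta\beta$ and $\Delta v$ have conditional means $O(a^2M^{-3/2})$ and $O(aM^{-3/2})$. So the increment has conditional mean $a\psi_M^2+O(a^2M^{-2})$. With $\Xi=\sum_Mn_M/M^2$, we obtain

$$W=N-a\sum_Mn_M\psi_M^2+O(a^2\Xi).\tag{A.3}$$

Here $N$ is a martingale whose increment at $M$ is at most $CM^{-1/2}$ in modulus. The all-singleton schedule samples $p_f$ exactly and has $n_M=0$. Hence

$$\mathbb E_{p_f}e^{-\theta W}\le e^{C\theta^2\Lambda}.\tag{A.4}$$

*Step 4 (the squares are large on average).* Let $A$ be a large integer constant. Consider $k\ge0$ with $A^{k+2}\le n$, and $M$ with $A^k<M\le A^{k+1}$. Condition on the run up to index $A^{k+2}$. The number of further draws before index $M$ lies between $(A-1)M$ and $A^2M$.

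Choose $j$ with $1/4<\lambda_j\sqrt M\le1$. Then $\alpha_j\ge c/M$. Let $s$ be the spin sum at index $M$. The function $-\psi_M(s)\cos\lambda_js$ has constant term $\alpha_j/2$, and its other frequencies satisfy $\frac34\lambda_j\le|\omega|\le\frac12$. If the intervening draws were fair, its conditional mean would be at least

$$\alpha_j/2-Ce^{-cA}/M\ge c/M,$$

once $A$ is fixed large enough.

The actual draws have biases $O(aM^{-1/2})$. By the chain rule and Pinsker's inequality, their joint law is within total variation $CaA$ of fair signs. Since $|\psi_M|\le C/M$, for small $a$ the conditional mean of $|\psi_M|$ is at least $c/M$. So the conditional mean of $\psi_M^2$ is at least $c/M^2$.

Let $V_k=\sum_{A^k<M\le A^{k+1}}n_M\psi_M^2\in[0,C]$, and centre it by its conditional mean at index $A^{k+2}$. For each parity of $k$, the centred variables are martingale differences as $k$ decreases. The indices $M$ not covered by any $k$ contribute at most $C$ to $\Xi$. Because the $n_M$ are deterministic,

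$$\sum_Mn_M\psi_M^2\ge c\,\Xi-C+N'+N'',$$

where $N'$ and $N''$ are martingales with $O(\Lambda)$ bounded increments.

Fix $a$ small enough that the last term of (A.3) is at most $ac\,\Xi/2$. Hölder's inequality and Azuma–Hoeffding then give

$$\mathbb E_{q_U}e^{\theta W}\le\exp\big(C\theta^2\Lambda+C\theta-c\,\theta\,\Xi\big).\tag{A.5}$$

*Step 5 (counting rounds).* Suppose a round goes from $M$ to $M'$ unrevealed coordinates. Put $x=M'+1$ and $z=\ln((M+1)/x)$. Its contribution to $\Xi$ is

$$\sum_{m=x}^M\frac{m-x}{m^2}\ge\int_x^{M+1}\frac{y-x}{y^2}\,dy-\sum_{m=x}^M\frac1{m^2}.$$

The integral equals $z-1+e^{-z}\ge z^2/(2+z)$. The values $z$ of all rounds sum to $\Lambda$, so Cauchy–Schwarz gives $\Xi\ge\Lambda^2/(2|U|+\Lambda)-2$.

Insert this in (A.5) and use $e^{-t}\le1/(1+t)$. The resulting bound is concave in $|U|$, so averaging over $\mu$ replaces $|U|$ by $R$. Lemma 1(b) and (A.4) finish the proof. ∎

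## Appendix B. Proof of Theorem 3

*Step 1 (the profile).* Suppose $t_0$ coordinates have been committed. If $\min(t_0,n-t_0)<4/\eta$, commit a single coordinate. Otherwise run an *epoch* of

$$T=\lfloor\min(t_0,n-t_0)/4\rfloor\ge1/\eta$$

coordinates, split into at most $2/\eta$ blocks of size at most $\eta T$.

There are at most $8/\eta$ singleton rounds outside epochs. Only $O(1)$ epochs have $T$ in any given dyadic interval. So there are $O(\ln n)$ epochs and $O(\eta^{-1}\ln n)$ rounds.

*Step 2 (comparison laws).* Let $X\sim p$ under $\mathbb P$, with natural filtration $\mathcal F_u$ and partial sums $S_u$. The martingale $m_u=\mathbb P(X_{u+1}=1\mid\mathcal F_u)$ is a function of $S_u$.

Let $D_t$ be the divergence of the target's law of $S_t$ from the sampler's law of its count after $t$ draws. The target and the relabelled output are both exchangeable, so $F=D_n$.

Consider a round from $t$ to $t'$. Let $\tilde{\mathbb P}$ be a law on $\{0,1\}^{t'}$ that agrees with $\mathbb P$ on $\mathcal F_t$ and gives $S_{t'}$ its $\mathbb P$-law. Write $\tilde m_u=\tilde{\mathbb P}(X_{u+1}=1\mid\mathcal F_u)$. Then

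$$D_{t'}\le D_t+\sum_{t\le u<t'}\tilde{\mathbb E}\,\mathrm{kl}(\tilde m_u\|m_t).\tag{B.1}$$

To see this, draw the sampler's count at time $t$, arrange its ones uniformly, and run the round. By the chain rule, the right side of (B.1) is the divergence of $\tilde{\mathbb P}$ from this law. Data processing onto $S_{t'}$ gives the inequality.

For singleton rounds outside epochs take $\tilde{\mathbb P}=\mathbb P$, at zero cost.

*Step 3 (two samples).* Fix an epoch, so that $t_0\ge4T$ and $t_0+T\le n-3T$. Let $y$ be the fraction of ones in $X_1,\dots,X_T$, and put $w=\min(y,1-y)$. Let $x$ be the fraction of ones in any other fixed group of $T$ coordinates. Then

$$Z=\frac{T|x-y|}{\sqrt{1+Tw}}\quad\text{satisfies}\quad\mathbb E[Z^k\mid S_n]\le C_k.\tag{B.2}$$

To prove this, pair the coordinates of the two groups and condition on the unordered pairs. If $N$ pairs are discordant, $T(x-y)$ is a sum of $N$ independent fair signs. So $V=T|x-y|/\sqrt N$ has bounded moments, with $V=0$ if $N=0$. Also $Tw\ge(N-V\sqrt N)/2$, which gives $N\le4Tw+V^2$. Hence $Z^2\le V^2(4+V^2)$.

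Split the last $3T$ coordinates into three groups, with fractions of ones $x_1,x_2,x_3$. Throughout the epoch, $m_u=\mathbb E[x_j\mid\mathcal F_u]$. Call $\{Tw<1/\eta\}$ the *edge* and its complement the *bulk*. Both events lie in $\mathcal F_T$.

*Step 4 (the edge).* On the edge we take $\tilde m_u=m_u$. Let $y'\in(0,1)$ be $\mathcal F_T$-measurable. By convexity and the martingale property,

$$\mathbb E[\mathrm{kl}(m_u\|m_t)\mid\mathcal F_T]\le\mathbb E[\mathrm{kl}(m_{t'}\|m_t)\mid\mathcal F_T]=\mathbb E[\mathrm{kl}(m_{t'}\|y')-\mathrm{kl}(m_t\|y')\mid\mathcal F_T].$$

Each round has at most $\eta T$ indices, and the right sides telescope over the rounds. By Jensen's inequality, the epoch's conditional cost is at most $\eta T\,\mathbb E[\mathrm{kl}(x_1\|y')\mid\mathcal F_T]$.

Take $y'$ to be $y$ clipped to $[\delta/T,1-\delta/T]$, where $0<\delta\le1$. Use the $\chi^2$ bound on $\mathrm{kl}$ when $w>0$, and direct substitution when $w=0$. With $Z$ defined from $x_1$, this gives

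$$T\,\mathrm{kl}(x_1\|y')\le4Z^2\ln(e/\delta)+2\delta.$$

Taking $\delta=1$, and not restricting to the edge, bounds the cost of $\tilde{\mathbb P}=\mathbb P$ by $C\eta$ per epoch. The total of these costs is $H$, so $H\le C\eta\ln n$.

For $F$ take $\delta=\eta$. The edge cost of the epoch is then at most

$$2\eta^2+C\eta\ln(1/\eta)\,\mathbb E[Z^2;\text{edge}].$$

Condition on $S_n$, and let $\vartheta=\min(S_n,n-S_n)/n$. The event $Z\ne0$ has probability at most $2T\vartheta$. If $T\vartheta\ge2/\eta$, Chebyshev's inequality bounds the probability of the edge by $4/(T\vartheta)$. So (B.2) and Cauchy–Schwarz give

$$\mathbb E[Z^2;\text{edge}\mid S_n]\le C\min\big\{1,(T\vartheta)^{1/2},(\eta T\vartheta)^{-1/2}\big\}.$$

Over all epochs this sums to at most $C\ln(1/\eta)$. The total edge cost is therefore at most $C\eta^2\ln n+C\eta\ln^2(1/\eta)$.

*Step 5 (moments on the bulk).* Put $\kappa=\sqrt{w/T}$. On the bulk, $\kappa/w\le\sqrt\eta$ and $\sqrt{Tw}=T\kappa=w/\kappa$.

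For an $\mathcal F_T$-measurable $\alpha>0$, write $V=\mathcal O(\alpha)$ if $\mathbb E[|V/\alpha|^k;\text{bulk}]\le C_k$ for every $k$, with constants depending only on $k$. Such bounds multiply, by Hölder's inequality. They are preserved by conditioning on any $\sigma$-field that contains $\mathcal F_T$.

Let $\mathcal G_u=\sigma(X_1,\dots,X_T,S_u)$ and $\hat y_u=(S_u-S_T)/(u-T)$. Then $\hat y_u=\mathbb E[X_i\mid\mathcal G_u]$ for $T<i\le u$. By (B.2), Doob's inequality and conditioning,

$$x_j-y,\qquad\max_{t_0\le u\le t_0+T}|m_u-y|,\qquad\hat y_u-y\qquad\text{are all }\mathcal O(\kappa).$$

Let $\chi_u$ indicate $|m_u-y|\le w/2$, and let $G$ be the event that $\chi_u=1$ throughout the epoch. For every fixed $r$,

$$\mathbf 1_{G^c}\le\big(2\max_u|m_u-y|/w\big)^r=\mathcal O\big((\kappa/w)^r\big).\tag{B.3}$$

The variance $v_u=m_u(1-m_u)$ is $\mathcal O(w)$, and it is at least $w/4$ when $\chi_u=1$.

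Fix a round from $t$ to $t'$ and an index $u$ in it. Write $\Delta_i=X_{i+1}-m_i$; all sums below run over $t\le i<u$. If $\xi_i$ is $\mathcal F_i$-measurable and $\xi_i=\mathcal O(\alpha)$ uniformly in $i$, then

$$\sum\xi_i\Delta_i=\mathcal O\big(\alpha\sqrt{\eta Tw}\big).\tag{B.4}$$

Indeed, $\eta Tw\ge1$ on the bulk. So for $k\ge2$ the conditional $k$th absolute moment of $\xi_i\Delta_i/(\alpha\sqrt{\eta Tw})$ is at most $|\xi_i/\alpha|^k(v_i/w)/(\eta T)$. There are at most $\eta T$ terms, and Burkholder–Rosenthal applies.

*Step 6 (linearization).* Let $V=\mathcal O(\alpha)$ be a function of $y,x_1,x_2$, and put $V_i=\mathbb E[V\mid\mathcal F_i]$. Because $X_{i+1}$ is binary and the future coordinates are exchangeable,

$$V_{i+1}-V_i=v_i^{-1}\,\mathrm{Cov}(V,x_3\mid\mathcal F_i)\,\Delta_i\qquad(v_i>0).$$

The covariance is $\mathcal O(\alpha\kappa)$. On $G$, insert the factors $\chi_i$ and apply (B.4). Off $G$, apply (B.3). In both cases $V_u-V_t=\mathcal O(\alpha\sqrt\eta)$.

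Use this for $V=x_1-y$ and for $V=(x_1-y)(x_2-y)$. With $c_i=\mathrm{Cov}(x_1,x_2\mid\mathcal F_i)$ and $d_i=c_i/(y(1-y))$, we get

$$m_u-m_t=\mathcal O(\kappa\sqrt\eta),\qquad d_i=\mathcal O(1/T),\qquad d_i-d_t=\mathcal O(\sqrt\eta/T).\tag{B.5}$$

Moreover $m_{i+1}-m_i=(c_i/v_i)\Delta_i$. Since $|v_i-y(1-y)|\le|m_i-y|$, we have $\chi_i(c_i/v_i-d_t)=\mathcal O(\sqrt\eta/T)$. Using (B.4) on $G$ and (B.3) off $G$ gives

$$m_u-m_t=d_t\sum\Delta_i+\mathcal O(\eta\kappa)=d_u\sum(X_{i+1}-\hat y_u)+\mathcal O(\eta\kappa).$$

The second equality replaces $d_t$ by $d_u$ and then $m_i$ by $\hat y_u$. Each replacement costs $\mathcal O(\eta\kappa)$. Now $d_u$ is $\mathcal G_u$-measurable, and the last sum has mean zero given $\mathcal G_u$. Therefore

$$\mathbb E[m_u-m_t\mid\mathcal G_u]=\mathcal O(\eta\kappa).\tag{B.6}$$

*Step 7 (the corrected law).* Set $\gamma_u=m_t-m_u$ on the part of the bulk where $\chi_u=1$ and $|m_t-m_u|\le\kappa$. Set $\gamma_u=0$ elsewhere. By (B.3) and (B.5), $\gamma_u=m_t-m_u+\mathcal O(\eta\kappa)$.

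Define $\tilde{\mathbb P}$ one draw at a time, starting from $\mathbb P$ on $\mathcal F_t$, by

$$\tilde m_u=m_u+\gamma_u-\tilde{\mathbb E}[\gamma_u\mid\mathcal G_u].$$

The correction vanishes on the edge and when $\chi_u=0$. Otherwise it is at most $2\kappa\le w/4$ in modulus. So $\tilde m_u$ is a probability.

By construction, $\tilde{\mathbb E}[\tilde m_u\mid\mathcal G_u]=m_u$. By induction, $(X_1,\dots,X_T,S_u)$ has the same law under $\tilde{\mathbb P}$ and $\mathbb P$ for every $u\le t'$. Thus (B.1) applies.

The density $\rho_u=d\tilde{\mathbb P}/d\mathbb P$ on $\mathcal F_u$ satisfies

$$\rho_t=1,\qquad\rho_{i+1}=\rho_i(1+\zeta_i\Delta_i),\qquad\zeta_i=(\tilde m_i-m_i)/v_i,$$

where $\zeta_i=0$ when the correction vanishes. We have $|\zeta_i|\le8\kappa/w$. Each factor lies in $[\frac12,\frac32]$, and has conditional mean $1$ and conditional variance at most $16/T$. Its conditional $k$th moment is thus at most $1+C_k/T$. Hence $\rho_i=\mathcal O(1)$, and (B.4) gives $\rho_u-1=\mathcal O(\sqrt\eta)$.

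Since $\mathbb E[\rho_u\mid\mathcal G_u]=1$, (B.5) and (B.6) give

$$\tilde{\mathbb E}[\gamma_u\mid\mathcal G_u]=\mathbb E[\gamma_u\mid\mathcal G_u]+\mathbb E[(\rho_u-1)\gamma_u\mid\mathcal G_u]=\mathcal O(\eta\kappa).$$

Consequently $\tilde m_u-m_t=\mathcal O(\eta\kappa)$.

*Step 8 (the bulk cost).* On $G$,

$$\mathrm{kl}(\tilde m_u\|m_t)\le4(\tilde m_u-m_t)^2/w=\mathcal O(\eta^2/T).$$

Off $G$ a crude bound suffices. Assume $y\le1/2$; the other case is symmetric. Put

$$\Theta=\ln^+\frac{\tilde m_u}{m_t}+\ln^+\frac{1-\tilde m_u}{1-m_t},\qquad\text{with }0/0=1.$$

The ratios $m_u/m_t$ and $(1-m_u)/(1-m_t)$ have mean one. Replacing $m_u$ by $\tilde m_u$ changes them by a factor of at most $3/2$. So $\Theta$ has an exponential tail, and $\Theta=\mathcal O(1)$. Treating $m_t\le1/2$ and $m_t>1/2$ separately gives

$$\mathrm{kl}(\tilde m_u\|m_t)\le\tilde m_u\Theta+2m_t(1+\Theta)=\mathcal O(w).$$

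By (B.3) with $r=6$, the contribution off $G$ is $\mathcal O(w(Tw)^{-3})=\mathcal O(\eta^2/T)$.

Multiplying by $\rho_u=\mathcal O(1)$ shows that $\tilde{\mathbb E}[\mathrm{kl}(\tilde m_u\|m_t);\text{bulk}]\le C\eta^2/T$. An epoch has $T$ indices, and there are $O(\ln n)$ epochs. Adding the edge cost in (B.1) proves the bound on $F$. ∎

## Appendix C. Proof of Theorem 5

*Step 1 (the target).* Throughout, $n$ is large. Put

$$\ell=2\lceil\ln n\rceil,\qquad\sigma_j=\ell^{40j},\qquad P_j=\ell^3\sigma_j.$$

Let $J$ be the largest integer with $\sigma_{J+1}^2\le n$, and let $B=\lceil\sqrt J\rceil$. Then $J\asymp\ln n/\ln\ln n$, $J\le\ell$ and $B\le\ell/2$. Take $p=p_f$, where

$$f=\prod_{j=1}^Jf_j,\qquad f_j(s)=\sum_{\zeta\in P_j\mathbb Z}e^{-(s-\zeta)^2/(2\sigma_j^2)}.$$

The test statistic is

$$W=\sum_{j=1}^J\big(z_j(Y)^2-1\big),\qquad z_j(s)=\operatorname{dist}(s,P_j\mathbb Z)/\sigma_j\le\ell^3/2.$$

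Let $\bar\zeta(s;V)$ be the mean of $\zeta\in P_j\mathbb Z$ under the weights $e^{-(s-\zeta)^2/(2V)}$. It is nondecreasing in $s$, because its derivative is a variance divided by $V$. By symmetry it equals $s$ at every multiple of $P_j/2$. So $\bar\zeta$ and $s$ lie in the same half-period, and

$$|(\ln f_j)'|=|\bar\zeta(s;\sigma_j^2)-s|/\sigma_j^2\le\ell^3/(2\sigma_j).$$

Also $e^{-z_j^2/2}\le f_j\le3e^{-z_j^2/2}$, so $\max f/\min f\le e^{\ell^7}$. Under any weighting with this ratio bound, the event $|\Sigma_M|>\ell^4\sqrt M$ has probability at most $2e^{\ell^7-\ell^8/2}\le e^{-\ell^7}$. We call this the *tail bound*. With (1) it gives

$$|\beta_M(s)|\le2\ell^4/\sqrt M\qquad(1\le M\le n).\tag{C.1}$$

*Step 2 (averaging out finer scales).* We use two elementary estimates. First, by Stirling's formula, if $M\ge\ell^{60}$, $|y|\le2\ell^4\sqrt M$ and $y\equiv M\pmod 2$, then

$$\Pr(\Sigma_M=y)=\big(1+O(\ell^{16}/M)\big)\sqrt{2/(\pi M)}\,e^{-y^2/(2M)}.$$

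Second, let $g\ge0$ have an even period $P$. Let $\phi>0$ satisfy $|(\ln\phi)'|\le\Gamma\le1/P$ on a half-open cell of length $P$. Summing over the integers in the cell that have the parity of $n$,

$$\sum g\phi=\big(1+O(\Gamma P)\big)\,\bar g\int_{\rm cell}\phi,\tag{C.2}$$

where $\bar g=P^{-1}\sum g$ does not depend on the cell.

For $0\le\theta\le1/4$ put $g_j=f_je^{\theta z_j^2}$. These functions satisfy $|(\ln g_j)'|\le\ell^3/\sigma_j$, and their product obeys the same ratio bound as $f$.

Apply (C.2) successively with $g=g_1\cdots g_{j-1}$, $\phi=g_j$ and $P=P_{j-1}$. Each step has relative error $O(\ell^{-34})$. Apply it once more with $P=P_J$ and the Gaussian approximation to $\Sigma_n$, using the tail bound. The result is

$$\mathbb E\prod_jg_j(\Sigma_n)=(1+o(1))\prod_j\frac1{P_j}\int_0^{P_j}g_j.$$

Unfolding the periodic sum and using $z_j(y)\le|y|/\sigma_j$ gives $\int_0^{P_j}g_j\le(1-2\theta)^{-1/2}\int_0^{P_j}f_j$. Dividing by the case $\theta=0$, we obtain

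$$\mathbb E_pe^{\theta W}\le2\big(e^{-\theta}(1-2\theta)^{-1/2}\big)^J\le2e^{2\theta^2J}.\tag{C.3}$$

*Step 3 (the bias inside a window).* Fix $j$, and write $\sigma=\sigma_j$ and $P=P_j$. *Window $j$* is the part of the run between $M^+=B\sigma^2$ and $M^-=\ell^{-20}\sigma^2$ unrevealed coordinates. The $J$ windows are disjoint.

Let $M^-\le M\le M^+$ and $V=M+\sigma^2$. Let $\zeta$ be a point of $P\mathbb Z$ nearest to $s$. We claim that

$$\begin{aligned}|\beta_M(s)|&\le|s-\zeta|/V+\ell^{-8}/\sigma&&\text{for all }s,\\\big|\beta_M(s)+(s-\zeta)/V\big|&\le\ell^{-8}/\sigma&&\text{if }|s-\zeta|\le P/4.\end{aligned}\tag{C.4}$$

By (1), $M\beta_M(s)$ is the mean of $y-s$ under the weights $\Pr(\Sigma_M=y-s)f(y)$. We compare this law with the density proportional to $\phi(y)=e^{-(y-s)^2/(2M)}f_j(y)$.

Cover $|y-s|\le\ell^4\sqrt M$ by cells of length $P_{j-1}=\ell^{-37}\sigma$. The tail bound, and its Gaussian analogue, make the rest negligible for both laws. On the covered range:

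- $\prod_{i>j}f_i$ is constant up to a factor $1+O(\ell^{-32})$;
- $\prod_{i<j}f_i$ has period $P_{j-1}$;
- $|(\ln\phi)'|\le3\ell^{14}/\sigma$.

By Step 2, the two laws give each cell the same mass up to a factor $1+O(\ell^{-23})$. Their means therefore differ by $O(\ell^{-19}\sqrt M+P_{j-1})=O(M\ell^{-9}/\sigma)$.

The density proportional to $\phi$ is a mixture of Gaussians, and its mean is $s+M(\bar\zeta(s;V)-s)/V$. Hence

$$\beta_M(s)=\frac{\bar\zeta(s;V)-s}V+O(\ell^{-9}/\sigma).$$

If $|s-\zeta|\le P/4$, comparing weights gives $|\bar\zeta-\zeta|\le CPe^{-P^2/(4V)}$, which is negligible. Otherwise $|\bar\zeta-s|\le|s-\zeta|$, since $\bar\zeta$ and $s$ share a half-period. This proves (C.4).

*Step 4 (following a policy through a window).* Fix a causal policy. Its round boundaries cut the window into $r$ pieces, at indices $M^+=M_0>\dots>M_r=M^-$. We use the following notation.

- $V_i=M_i+\sigma^2$ and $b_i=V_{i-1}-V_i$.
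- $s_i$ is the spin sum at index $M_i$.
- $\bar\beta_i$ is the frozen bias of piece $i$.
- $s_i'=s_{i-1}+b_i\bar\beta_i$ and $\Delta_i=s_i-s_i'$.

Both $b_i$ and $\bar\beta_i$ are known when piece $i$ starts. For $i\ge2$, $\bar\beta_i=\beta_{M_{i-1}}(s_{i-1})$. The first piece may inherit its bias from a round that began before the window.

Let $N=\sum_i\sigma\Delta_i/V_i$. Draw by draw, this is a martingale with predictable weights $\sigma/V_i$. The squared weights sum to

$$q^\circ=\sum_i\sigma^2b_i/V_i^2\le B.$$

Let $\Omega_j$ be the event that all partial sums of $N$ have modulus at most $\ell$, and that the centred sum of the last $M^-$ spins has modulus at most $\ell^4\sqrt{M^-}$. Azuma–Hoeffding gives $\Pr(\Omega_j^c)\le4e^{-\ell}$. On $\Omega_j$, (C.1) gives

$$|Y-s_r|\le5\ell^4\sqrt{M^-}=5\ell^{-6}\sigma.$$

We now define a number $y$ that is known at the start of the window. If $s_1'$ is within $P/8$ of some $\zeta\in P\mathbb Z$, put $y=\sigma(s_1'-\zeta)/V_1$. Otherwise put $y=0$. We claim that

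$$z_j(Y)\ge|y+N|-\ell^{-5}\qquad\text{on }\Omega_j.\tag{C.5}$$

On $\Omega_j$, every $|\Delta_i|\le2\ell(B+1)\sigma\le P/72$. Let $k$ be the first index for which $s_k'$ is within $P/8$ of some $\zeta\in P\mathbb Z$. If there is no such index, then $\operatorname{dist}(s_r,P\mathbb Z)\ge P/9$, and (C.5) follows.

Otherwise put $y^*=\sigma(s_k'-\zeta)/V_k$. Whenever $i\ge2$ and $|s_{i-1}-\zeta|\le P/4$, the second line of (C.4) gives

$$\Big|\frac{s_i-\zeta}{V_i}-\frac{s_{i-1}-\zeta}{V_{i-1}}-\frac{\Delta_i}{V_i}\Big|\le\frac{b_i\ell^{-8}}{\sigma V_i}.$$

By induction on $i\ge k$,

$$\Big|\frac{\sigma(s_i-\zeta)}{V_i}-y^*-\sum_{h=k}^i\frac{\sigma\Delta_h}{V_h}\Big|\le B\ell^{-8}\le\ell^{-7}.\tag{C.6}$$

The induction continues because (C.6) implies $|s_i-\zeta|\le P/8+(B+1)(2\ell+1)\sigma\le P/4$. At $i=r$, since $V_r\ge\sigma^2$, we get

$$z_j(s_r)\ge\Big|y^*+\sum_{h\ge k}\sigma\Delta_h/V_h\Big|-\ell^{-7}.$$

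If $k=1$, then $y^*=y$, and (C.5) follows.

If $k>1$, then $y=0$ and $\operatorname{dist}(s_{k-1},P\mathbb Z)\ge P/9$. The first line of (C.4) gives

$$|y^*|\ge\frac{\sigma P}{9V_{k-1}}-1\ge\frac{\ell^3}{9(B+1)}-1\ge5\ell.$$

So $z_j(Y)\ge2\ell\ge|N|$, and (C.5) holds in this case too.

*Step 5 (excess variance).* We have the identity

$$q^\circ=\frac{\sigma^2}{V_r}-\frac{\sigma^2}{V_0}+E,\qquad E=\sum_i\frac{\sigma^2b_i^2}{V_i^2V_{i-1}}.$$

Put $x_i=\sigma/\sqrt{V_i}$. Then $x_i-x_{i-1}\le\sigma b_i/(2V_i\sqrt{V_{i-1}})$, and $x_r-x_0\ge1/2$. Cauchy--Schwarz gives $E\ge4(x_r-x_0)^2/r\ge1/r$.

The predictable quadratic variation of $N$ is $q=\sum_i(1-\bar\beta_i^2)\sigma^2b_i/V_i^2$. By (C.1), $|\bar\beta_i|\le2\ell^{-26}$. Therefore, on every path,

$$1/r\le E\le B,\qquad1-2/B+E\le q\le q^\circ\le1+E.\tag{C.7}$$

*Step 6 (summing the windows).* Restore the subscript $j$, and put

$$T_1=\sum_j\big(y_j^2+2y_jN_j\big),\qquad T_2=\sum_jU_j,\qquad U_j=N_j^2-q_j+E_j/2.$$

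Since $z_j\le\ell^3/2$, (C.5) gives $z_j(Y)^2\ge(y_j+N_j)^2-2\ell^{-2}$ on $\Omega_j$. Also $\sum_jr_j\le\tau+J$, so $\sum_jE_j\ge J^2/(\tau+J)$. On $\Omega=\bigcap_j\Omega_j$, (C.7) now gives

$$W\ge T_1+T_2+\frac{J^2}{2(\tau+J)}-\frac{2J}B-1.\tag{C.8}$$

Let $\theta=c_0/B$ for a small constant $c_0\le1/2$. Write $\mathbb E_j$ for expectation given the run up to the start of window $j$. By Azuma–Hoeffding,

$$\mathbb E_je^{-\theta(y_j^2+2y_jN_j)}\le e^{-\theta y_j^2+2\theta^2By_j^2}\le1.$$

Next, $U_j\ge-B$ and $\mathbb E_jU_j=\mathbb E_jE_j/2$. Burkholder–Rosenthal and (C.7) give

$$\mathbb E_jU_j^2\le C\,\mathbb E_j(1+E_j)^2\le C(1+B\,\mathbb E_jE_j).$$

Use $e^{-x}\le1-x+x^2$ for $x\ge-1$. For $c_0$ small enough,

$$\mathbb E_je^{-\theta U_j}\le1-\tfrac\theta2\mathbb E_jE_j+C\theta^2(1+B\,\mathbb E_jE_j)\le1+C\theta^2.$$

The windows are disjoint, so these bounds multiply. They give $\mathbb Ee^{-\theta T_1}\le1$ and $\mathbb Ee^{-\theta T_2}\le e^{C\theta^2J}\le C$.

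Apply Hölder's inequality with three equal exponents to (C.8), and use $e^{-x}\le1/x$:

$$\mathbb E\big[e^{-\theta W/3};\Omega\big]\le C\Big(\mathbb E\exp\frac{-\theta J^2}{2(\tau+J)}\Big)^{1/3}\le C\Big(\frac{\mathbb E\tau+J}{J^{3/2}}\Big)^{1/3}.$$

Off $\Omega$ we have $W\ge-J$. That event contributes at most $4Je^{\sqrt J-\ell}\le J^{-1/6}$, which is absorbed in the same bound. By (C.3), $\mathbb E_pe^{\theta W/3}\le C$. Lemma 1(b), applied to $-\theta W/3$, gives

$$\mathsf A(p,Q)^6\le C\,\frac{\mathbb E\tau+J}{J^{3/2}}.$$

This is the first claim of the theorem. The second follows from Lemma 1(a). ∎
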